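\documentclass[preprint,12pt]{elsarticle}
\usepackage{fullpage}
\usepackage{bm,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\br}{\bm{r}}
\newcommand{\y}{\bm{y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\U}{\mathbf{U}}
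\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xs}{\mathbf{X}^\star}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Uh}{\widehat{\mathbf{U}}}
\newcommand{\Wh}{\widehat{\mathbf{W}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{Trading Time for Gaussian Measurements in Low-Tucker-Rank Tensor Recovery: An Algorithm and a Nearly Matching Low-Degree Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A tensor of fixed order $d\ge3$, side length $n$ and Tucker rank $(r,\ldots,r)$ is determined by $O(r^d+nr)$ Gaussian measurements, but the known polynomial-time guarantees require at least order $rn^{d/2}$. We study the cost of recovery between these two counts. We propose a variant of stochastic tensor iterative hard thresholding with a level parameter $D$. For $r^2\le D\le nr$, with high probability it converges linearly from zero to every tensor of the given rank. It uses $n^{O(D)}$ operations per iteration and $O((m_D+r^d)\log n)$ Gaussian measurements in total, where
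\[
m_D\asymp (nr/D)^{d/2}\sqrt{D(D+r^d)}.
\]
No assumption is made on the condition number or on the accuracy of the thresholding step, and the result extends to unequal side lengths and ranks. We also prove that, above the parameter count and up to a power of $\log(er)$, $m_D$ is the number of measurements at which the low-degree likelihood ratio of a hardest prior starts to grow exponentially in the degree $D$. Under the low-degree heuristic, which is conjectural, our tradeoff is therefore optimal up to logarithmic factors.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Multiway data in signal processing and machine learning are often modeled by tensors of low Tucker rank~\cite{kolda}. An order-$d$ tensor with side length $n$ and Tucker rank $(r,\ldots,r)$ has about $r^d+dnr$ free parameters, and a comparable number of Gaussian linear measurements determines it~\cite{mu,rauhut}. Computing the tensor from those measurements is much harder than in the matrix case. Even the best rank-one approximation of a given tensor is NP-hard to find~\cite{hillar}.

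Rauhut, Schneider and Stojanac~\cite{rauhut} proposed tensor iterative hard thresholding (TIHT) for this problem. Building on~\cite{nguyen}, Grotheer, Li, Ma, Needell and Qin~\cite{grotheer} introduced its stochastic version, StoTIHT, and analyzed it for batches of size proportional to $r^d+dnr$. Analyses of this type give a contraction only when thresholding is close to an exact projection, and they do not account for the cost of such a projection. Polynomial-time methods with complete guarantees require at least order $rn^{d/2}+r^d$ measurements~\cite{han,tong,luo}. Luo and Zhang~\cite{luo} gave low-degree evidence that order $n^{d/2}$ is necessary in polynomial time. This leaves a basic question about the setting of~\cite{grotheer}: how much computation does a thresholding step need in order to work with a batch of a given size?

For a rank-one tensor observed in additive Gaussian noise, the analogous question is well understood. Sum-of-squares and Kikuchi methods running in time $n^{O(D)}$ succeed at a squared signal-to-noise ratio of about $n^{d/2}D^{-(d-2)/2}$~\cite{bgl,rrs,wem,hastings,kotharixu}, and low-degree lower bounds agree with this rate~\cite{kwb,fusohn}. See~\cite{schmidhuber} for recent sharp results on the related XOR problem. We are not aware of a corresponding result for growing Tucker rank, where the unknown core is itself a high-dimensional object.

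In this work, we give an algorithm for this setting together with a nearly matching low-degree bound. For equal side lengths and ranks, and for $r^d+nr\le m_0\le rn^{d/2}$, define
\begin{equation}
D(m_0)\triangleq\max\left\{\left(\frac{r^{2d}n^d}{m_0^2}\right)^{\frac1{d-1}},\ \left(\frac{r^dn^d}{m_0^2}\right)^{\frac1{d-2}}\right\}.
\label{eqn:Dm}
\end{equation}
We show that $O(m_0\log n)$ Gaussian measurements suffice, with high probability, to recover all tensors of the given rank by a linearly convergent iteration costing $\exp(O(D(m_0)\log n))$ per step. The low-degree bound indicates that the exponent cannot be improved by more than logarithmic factors. The bound itself is unconditional. Its interpretation as a lower bound on running time rests on the low-degree heuristic.

Formula~\eqref{eqn:Dm} has two features that do not appear at rank one. First, $D(m_0)$ already equals $r^2$ at $m_0=rn^{d/2}$, so the predicted cost jumps to $\exp(r^2/\mathrm{polylog}\,n)$ a polylogarithmic factor below the polynomial-time count. Second, while $D\le r^d$, the number of measurements falls like $D^{-(d-1)/2}$. The slower rank-one rate $D^{-(d-2)/2}$ takes over only when $D\ge r^d$.

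The algorithm regresses one batch gradient on another over a convex relaxation of the Tucker projections. The relaxation uses many-particle states, as in the method of Hastings~\cite{hastings} and the Kikuchi hierarchy~\cite{wem}. Eliminating one factor is a version of the standard device for odd-order tensors~\cite{hss}, and our variance penalty plays the role of the reweighting in~\cite{hkm}. The new points are to treat the core and the bases on the same footing, and to arrange the program so that its variance must be bounded at only one product state.

Section~\ref{sec:prel} collects notation and standard tools, and Section~\ref{sec:prob} states the recovery problem for general side lengths and ranks. We describe the algorithm in Section~\ref{sec:alg} and prove its linear convergence in Section~\ref{sec:conv}. Section~\ref{sec:lower} contains the low-degree bound, and Section~\ref{sec:conc} discusses what remains open.

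\section{Preliminaries}
\label{sec:prel}

Throughout, the order $d\ge3$ is fixed. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. The same holds for the constants in $O(\cdot)$ and $\asymp$.

We identify a tensor $\X\in\RR^{n_1\times\cdots\times n_d}$ with its vectorization in $\RR^N$, where $N=n_1\cdots n_d\ge2$. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|$ for the operator norm of a matrix, and $\|\xi\|_{L^k}=(\EE|\xi|^k)^{1/k}$. An {\em isometry} is a matrix with orthonormal columns. A {\em density matrix} is a real symmetric positive semidefinite matrix of trace one.

The {\em Tucker rank} of $\X$ is the tuple of ranks of its $d$ unfoldings. It is at most $\br=(r_1,\ldots,r_d)$ exactly when
\[
\X=\bS\times_1\U_1\cdots\times_d\U_d=(\U_1\otimes\cdots\otimes\U_d)\bS
\]
for a core $\bS\in\RR^{r_1\times\cdots\times r_d}$ and isometries $\U_i\in\RR^{n_i\times r_i}$. The {\em truncated higher-order singular value decomposition} (HOSVD) $\cH_{\br}(\Y)$ projects each mode of $\Y$ onto the leading $r_i$ left singular vectors of the corresponding unfolding. It satisfies~\cite{hosvd}
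\begin{equation}
\|\cH_{\br}(\Y)-\Y\|_F\le\sqrt d\,\|\X-\Y\|_F\quad\text{for every $\X$ of Tucker rank at most $\br$.}
\label{eqn:hosvd}
\end{equation}

We use Gaussian concentration, concentration on the special orthogonal group, and Dudley's inequality in their standard forms~\cite{vershynin}. We also need one matrix inequality. For a fixed symmetric matrix $H$ and a random symmetric matrix $Y$, one has $\EE\tr e^{H+Y}\le\tr e^{H+\log\EE e^Y}$~\cite[Corollary~3.3]{tropp}. Let $K_k$ be symmetric matrices of size $h$, and let $z_k$ be independent standard Gaussian variables. Since $\EE e^{\theta z_kK_k}=e^{\theta^2K_k^2/2}$, repeated use of this bound gives
\[
\EE\tr\exp\Big(\theta\sum_kz_kK_k-\frac{\theta^2}{2}\sum_kK_k^2\Big)\le h.
\]
Taking $\theta=2\lambda/a$ and applying Jensen's inequality, we get
\begin{equation}
\EE\,\lambda_{\max}\Big(a\sum_kz_kK_k-\lambda\sum_kK_k^2\Big)\le\frac{a^2\log h}{2\lambda}\qquad\text{for all }a,\lambda>0.
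\label{eqn:mgf}
\end{equation}

\section{Problem Formulation}
\label{sec:prob}

We wish to recover a tensor $\Xs$ of Tucker rank at most $\br$ from
\begin{equation}
\y(j)=\langle\A_j,\Xs\rangle+\bm{\xi}(j),\qquad j=1,\ldots,m.
\label{eqn:model}
\end{equation}
The sensing tensors $\A_j$ have independent standard Gaussian entries. The noise vector $\bm{\xi}$ is fixed independently of them, and may be zero. As in~\cite{grotheer}, the measurements are divided into $M$ batches of size $b$. We assume $M\ge2$. Batch $i$ has measurement operator $\cA_i$, data $\y_i$, noise $\bm{\xi}_i$ and cost function
\[
f_i(\X)\triangleq\frac1{2b}\|\y_i-\cA_i(\X)\|_2^2.
\]
With the residual $\E=\Xs-\X$, its negative gradient is
\begin{equation}
-\nabla f_i(\X)=\frac1b\cA_i^*\big(\cA_i(\E)+\bm{\xi}_i\big).
\label{eqn:grad}
\end{equation}
The noise level is $\sigma\triangleq\max_i\|\bm{\xi}_i\|_2/\sqrt b$.

Set $r=\max_ir_i$ and $R=r_1\cdots r_d$. We assume $1\le r_i\le n_i$ and $r^2\le R$. These inequalities hold for the Tucker rank of every nonzero tensor. A Tucker decomposition has $d+1$ factors, whose sizes are
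\[
p_0=R,\qquad p_i=n_ir_i\quad(1\le i\le d).
\]
Let $p=\max_vp_v$, and note that $p\le N$. The tensors of Tucker rank at most $\br$ contain a linear space of dimension $p$: fix all factors except a largest one, generically, and let that one vary freely. Hence $p$ measurements are necessary for exact recovery at any computational cost.

For an integer level $D$ with $r^2\le D\le p$, define
\begin{equation}
\Lambda_v\triangleq1+\frac{p_v}{D},\qquad \Gamma\triangleq\Big(\prod_{v=0}^d\Lambda_v\Big)^{1/2},\qquad m_D\triangleq D\,\Gamma.
\label{eqn:mD}
\end{equation}
Both of our theorems are stated in terms of $m_D$. If all $n_i=n$, all $r_i=r$ and $D\le nr$, then
\begin{equation}
m_D\asymp\max\left\{\frac{r^dn^{d/2}}{D^{(d-1)/2}},\ \frac{(nr)^{d/2}}{D^{(d-2)/2}}\right\}.
\label{eqn:cubic}
\end{equation}

\section{The Proposed Lifted StoTIHT Algorithm}
\label{sec:alg}

StoTIHT adds a multiple of~\eqref{eqn:grad} to the iterate and applies $\cH_{\br}$. When $b\ll N$, almost all of the norm of~\eqref{eqn:grad} is sampling noise. We will remove this noise before thresholding, with the help of a second batch.

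We first write the residual as an isometric image of its largest factor. The residual has Tucker rank at most $2\br$. Put $s_i=\min\{2r_i,n_i\}$, choose $v_*$ with $p_{v_*}=p$, and let $\cO=\{0,\ldots,d\}\setminus\{v_*\}$. For $i\ge1$, the matrix $\U_i$ below has size $n_i\times s_i$. If $v_*=0$, define
\begin{equation}
\W(\U)\triangleq\U_1\otimes\cdots\otimes\U_d.
\label{eqn:W0}
\end{equation}
Otherwise, reorder the modes so that $v_*=1$, and define
\begin{equation}
\W(\U)\triangleq\I_{n_1}\otimes\big((\U_2\otimes\cdots\otimes\U_d)\U_0\big),
\label{eqn:W1}
\end{equation}
where $\U_0$ has $s_2\cdots s_d$ rows and $s_0=\min\{s_1,s_2\cdots s_d\}$ columns.

In both cases $\W(\U)$ is linear in each member of $\U=(\U_v)_{v\in\cO}$, and it has $N$ rows and at most $2^dp$ columns. The matrix $\U_v$ has $s_v\le2r$ columns and at most $2^dp_v$ entries. If all the $\U_v$ are isometries, so is $\W(\U)$. Every tensor $\E$ of Tucker rank at most $2\br$ lies in the range of such an isometry. For~\eqref{eqn:W0} this is the Tucker decomposition. For~\eqref{eqn:W1}, choose $\U_0$ so that its range contains the rows of the mode-1 unfolding of the core of $\E$.

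If $\U$ were known, applying the projection $\W(\U)\W(\U)^\top$ to~\eqref{eqn:grad} would estimate $\E$ well as soon as $b\gg p$. We now embed all of these projections in a convex set.

For $v\in\cO$, take a Euclidean space with an orthonormal basis consisting of a vector $e_\circ$ and one vector $e_\alpha$ for each entry position $\alpha$ of $\U_v$. Let $\cF_v$ be its $D$-th tensor power, and define the operators
\begin{equation}
x_{v,\alpha}\triangleq\frac{2\sqrt{s_v}}{D}\sum_{j=1}^D\I^{\otimes(j-1)}\otimes e_\circ e_\alpha^\top\otimes\I^{\otimes(D-j)}
\label{eqn:x}
\end{equation}
on $\cF_v$. Let $\cF_v'$ and $x'_{v,\alpha}$ be a second copy of these objects. All of the operators act on
\[
\cF\triangleq\bigotimes_{v\in\cO}(\cF_v\otimes\cF_v'),\qquad\log\dim\cF\le CD\log N.
\]

Next, split $\cO$ into two sets $\cO_1$ and $\cO_2$ such that
\begin{equation}
\prod_{v\in\cO_1}\Lambda_v\le\Gamma\qquad\text{and}\qquad\prod_{v\in\cO_2}\Lambda_v\le\Gamma.
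\label{eqn:split}
\end{equation}
To do so, add the elements one at a time to the set whose product is currently smaller. The ratio of the two products never exceeds $\Lambda_{v_*}$, and at the end their product is $\Gamma^2/\Lambda_{v_*}$. This gives~\eqref{eqn:split}.

The $(k,l)$ entry of the $N\times N$ matrix $\W(\U)\W(\U')^\top$ is a multilinear polynomial in the matrices $\U_v,\U_v'$. Let $L_{kl}$ be the operator on $\cF$ obtained from this polynomial by substituting
\[
\big(\U_v(\alpha),\ \U_v'(\alpha)\big)\ \longleftarrow\
\begin{cases}
\big(x_{v,\alpha},\ (x'_{v,\alpha})^\top\big),&v\in\cO_1,\\[2pt]
\big(x_{v,\alpha}^\top,\ x'_{v,\alpha}\big),&v\in\cO_2.
\end{cases}
\]
The factors of a monomial act on different tensor factors of $\cF$, so their order is irrelevant. For a tensor $\G$ and a density matrix $\rho$ on $\cF$, define
\[
L_k(\G)\triangleq\sum_{l=1}^NL_{kl}\G(l),\qquad K_k(\G)\triangleq\tfrac12\big(L_k(\G)+L_k(\G)^\top\big),
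\]
\[
Q_\rho(\G)\triangleq\big(\tr\rho K_k(\G)\big)_{k=1}^N\in\RR^N,\qquad V_\rho(\G)\triangleq\sum_{k=1}^N\tr\rho K_k(\G)^2\ge0.
\]
Here $Q_\rho(\G)$ is a relaxed projection of $\G$, and we call $V_\rho(\G)$ its variance. Both are linear in $\rho$.

Given the negative gradients $\G$ and $\G'$ of two different batches, we minimize the convex function
\begin{equation}
\Phi(\rho)\triangleq\|\G'-Q_\rho(\G)\|_F^2+\lambda V_\rho(\G),\qquad\lambda\triangleq\frac{c_0}{\Gamma},
\label{eqn:Phi}
\end{equation}
over density matrices. The constant $c_0\in(0,1)$ depends only on $d$ and is chosen in the proof of Lemma~\ref{lem:key}. The complete method is Algorithm~\ref{alg:main}.

\begin{algorithm}[H]
\caption{Lifted StoTIHT}\label{alg:main}
\begin{algorithmic}[1]
\State\textbf{Input:} the batches $(\cA_i,\y_i)$, the rank $\br$, the level $D$, and $T$.
\State\textbf{Output:} $\X^T$.
\State\textbf{Initialize:} $\X^0=\mathbf 0$.
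\For{$t=0,1,\ldots,T-1$}
\State Choose two distinct batches $i$ and $i'$, at random or otherwise.
\State $\G=-\nabla f_i(\X^t)$ and $\G'=-\nabla f_{i'}(\X^t)$.
\State Find a density matrix $\rho$ that minimizes~\eqref{eqn:Phi}.
\State $\X^{t+1}=\cH_{\br}\big(\X^t+Q_\rho(\G)\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The minimization only needs to be carried out to additive accuracy $N^{-C}(\|\G\|_F^2+\|\G'\|_F^2)$ for a large constant $C$. Since $\|x_{v,\alpha}\|\le2\sqrt{s_v}$, we have $\|L_{kl}\|\le N^{O(1)}$. The Frank--Wolfe method~\cite{jaggi} therefore reaches this accuracy with $N^{O(1)}$ approximate eigenvector computations on $\cF$. One iteration of Algorithm~\ref{alg:main} costs $O(bN)+N^{O(D)}$ arithmetic operations.

\section{Linear Convergence for Lifted StoTIHT}
\label{sec:conv}

Our first main result is a global and uniform recovery guarantee.

\begin{Theorem}\label{thm:upper}
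Consider the Gaussian model~\eqref{eqn:model}. Let $r^2\le D\le p$, and suppose that
\begin{equation}
b\ge C\,(m_D+p)\log N.
\label{eqn:batch}
\end{equation}
With probability at least $1-M^2e^{-cb}$, the following holds simultaneously for every $\Xs$ of Tucker rank at most $\br$ and for every sequence of batch choices. The iterates of Algorithm~\ref{alg:main} satisfy
\[
\|\X^t-\Xs\|_F\le\max\big\{2^{-t}\|\Xs\|_F,\ \sigma\big\}\qquad\text{for all }t\ge0.
\]
\end{Theorem}

The same two batches may be used at every iteration. In the noiseless case, $m=2b$ measurements therefore give convergence to $\Xs$ itself, however small its nonzero singular values are. The theorem also yields the tradeoff announced in the introduction.

\begin{Corollary}\label{cor:cubic}
Let all $n_i=n$ and all $r_i=r$, and let $r^d+nr\le m_0\le rn^{d/2}$. Then the conclusion of Theorem~\ref{thm:upper} holds with $O(m_0\log n)$ measurements and $\exp(O(D(m_0)\log n))$ operations per iteration.
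\end{Corollary}

\begin{proof}
The range of $m_0$ gives $r^2\le D(m_0)\le nr$ and $p\le m_0$. For $D=\lceil D(m_0)\rceil$, equation~\eqref{eqn:cubic} gives $m_D\le Cm_0$. Apply the theorem with $M=2$.
\end{proof}

For example, take $d=3$ and $m_0=r^3+nr$, which is the order of the batch size in~\cite{grotheer}. Then $D(m_0)\asymp nr$ when $r\le\sqrt n$. For $\sqrt n\le r\le n^{3/4}/2$ we have $D(m_0)\asymp n^{3/2}$, which no longer grows with the rank.

The proof of Theorem~\ref{thm:upper} rests on the following lemma, which says that~\eqref{eqn:Phi} denoises every low-rank residual. From now on in this section, $\delta\triangleq1/(16(1+\sqrt d)^2)$.

\begin{Lemma}\label{lem:key}
Under the assumptions of Theorem~\ref{thm:upper}, the following holds with probability at least $1-M^2e^{-cb}$. Let $\E$ be any tensor of Tucker rank at most $2\br$, and put $\nu=\max\{\|\E\|_F,\sigma\}$. Let $\G$ and $\G'$ be given by the right side of~\eqref{eqn:grad} for any two distinct batches. Then $\|\G\|_F,\|\G'\|_F\le CN\nu$, and every density matrix $\rho$ with $\Phi(\rho)\le\min\Phi+\delta\nu^2$ satisfies
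\[
\|Q_\rho(\G)-\E\|_F\le2\sqrt\delta\,\nu.
\]
\end{Lemma}

Two auxiliary lemmas are needed. The first shows that each true projection belongs to the relaxation and has small variance.

\begin{Lemma}\label{lem:state}
Let $\U_v$, $v\in\cO$, be isometries, and let $\bP=\W(\U)\W(\U)^\top$. Define the unit vectors
\[
\phi_v=\Big(\frac1{\sqrt2}\,e_\circ+\frac1{\sqrt{2s_v}}\sum_\alpha\U_v(\alpha)e_\alpha\Big)^{\otimes D},\qquad\psi=\bigotimes_{v\in\cO}(\phi_v\otimes\phi_v),
\]
and put $\rho_*=\psi\psi^\top$. There is a positive semidefinite matrix $\bm\Sigma$ with $\|\bm\Sigma\|\le C\Gamma$ and $\tr\bm\Sigma\le CD\Gamma^2$ such that, for all $\G$,
\[
Q_{\rho_*}(\G)=\bP\G\qquad\text{and}\qquad V_{\rho_*}(\G)\le\langle\G,\bm\Sigma\G\rangle.
\]
\end{Lemma}

\begin{proof}
Fix $v$ and drop it from the notation. From~\eqref{eqn:x} we get $\langle\phi,x_\alpha\phi\rangle=\U(\alpha)$. Since $\psi$ is a product vector and $L_{kl}$ is multilinear, it follows that $\langle\psi,L_{kl}\psi\rangle=\bP(k,l)$. This proves the first identity.

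Separating the $D(D-1)$ pairs of distinct positions in~\eqref{eqn:x} from the $D$ pairs of equal positions gives
\begin{align}
\langle x_\alpha\phi,x_\beta\phi\rangle&=\Big(1+\frac1D\Big)\U(\alpha)\U(\beta),\label{eqn:clean}\\
\langle x_\alpha^\top\phi,x_\beta^\top\phi\rangle&=\Big(1-\frac1D\Big)\U(\alpha)\U(\beta)+\frac{2s}{D}\,\mathbf 1_{\{\alpha=\beta\}}.\label{eqn:noisy}
\end{align}
These are the second moments of the entries of the matrices
\[
\Uh=\sqrt{1+1/D}\,\U\qquad\text{and}\qquad\Uh=\sqrt{1-1/D}\,\U+\sqrt{2s/D}\,\bm\Xi,
\]
respectively, where $\bm\Xi$ is standard Gaussian. We call the first matrix clean and the second noisy. In either case $\EE\,\Uh_v^\top\Uh_v=a_v\I$ for a scalar $a_v$. For a clean factor $a_v\le2$, and for a noisy factor $a_v\le1+2^{d+1}p_v/D\le C\Lambda_v$. In either case we also have
\[
\EE\,\Uh_v\Uh_v^\top\preceq\Big(1+\frac{2s_v^2}{D}\Big)\I\preceq9\I,
\]
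because $D\ge r^2$.

Let $\Wh_1$ and $\Wh_2$ be independent matrices of the form $\W(\Uh)$ with independent factors. In $\Wh_j$, the factors in $\cO_j$ are noisy and the others are clean. Write $\Gamma_j=\prod_{v\in\cO_j}\Lambda_v$. Taking expectations one factor at a time in~\eqref{eqn:W0} or~\eqref{eqn:W1}, we obtain
\[
\EE\,\Wh_j^\top\Wh_j=\kappa_j\I\ \text{ with }\ \kappa_j\le C\Gamma_j,\qquad\bm\Sigma_j\triangleq\EE\,\Wh_j\Wh_j^\top\preceq9^d\I.
\]
In particular, $\tr\bm\Sigma_j\le2^dp\,\kappa_j$.

Now expand $\|L_k(\G)\psi\|_2^2$ into pairs of monomials. Each term is a product of inner products of the form~\eqref{eqn:clean} or~\eqref{eqn:noisy}, one for each tensor factor of $\cF$. The transposed operators are exactly those that contribute~\eqref{eqn:noisy}. Hence
\[
\sum_k\|L_k(\G)\psi\|_2^2=\EE\|\Wh_2\Wh_1^\top\G\|_F^2=\kappa_2\langle\G,\bm\Sigma_1\G\rangle.
\]
Transposing $L_k(\G)$ exchanges clean and noisy factors, so
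\[
\sum_k\|L_k(\G)^\top\psi\|_2^2=\kappa_1\langle\G,\bm\Sigma_2\G\rangle.
\]
By convexity of the squared norm, $V_{\rho_*}(\G)=\sum_k\|K_k(\G)\psi\|_2^2\le\langle\G,\bm\Sigma\G\rangle$ with $\bm\Sigma=\frac12(\kappa_2\bm\Sigma_1+\kappa_1\bm\Sigma_2)$. The bound $\|\bm\Sigma\|\le C\Gamma$ follows from~\eqref{eqn:split}. Finally,
\[
\tr\bm\Sigma\le Cp\,\Gamma_1\Gamma_2=C\,\frac{p}{\Lambda_{v_*}}\,\Gamma^2\le CD\Gamma^2.\qedhere
\]
\end{proof}

The second auxiliary lemma describes a single batch gradient.

\begin{Lemma}\label{lem:grad}
Fix a tensor $\E$ with $\|\E\|_F\le1$ and a vector $\bm w_0\in\RR^b$ with $\|\bm w_0\|_2\le\sqrt b$. After enlarging the probability space, we can write
\[
\frac1b\cA_i^*\big(\cA_i(\E)+\bm w_0\big)=\E+\gamma\E_1+\frac{\beta}{\sqrt b}\Z,
\]
where $\E_1$ is a fixed unit tensor and $\Z$ is standard Gaussian. The random scalars satisfy $|\gamma|\le\delta/20$ and $0\le\beta\le3$ with probability at least $1-Ce^{-cb}$.
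\end{Lemma}

\begin{proof}
Choose $\E_1$ with $\E=\|\E\|_F\E_1$. Put $\bm g=\cA_i(\E_1)$ and $\bm w=\|\E\|_F\,\bm g+\bm w_0$. The components of the sensing tensors orthogonal to $\E_1$ are independent of $\bm g$. Therefore
\[
\cA_i^*(\bm w)=\langle\bm g,\bm w\rangle\E_1+\|\bm w\|_2\Z^\perp,
\]
with $\Z^\perp$ standard Gaussian on the orthogonal complement of $\E_1$. Let $\Z=\Z^\perp+\zeta\E_1$ for an independent standard Gaussian variable $\zeta$. The identity then holds with
\[
\beta=\frac{\|\bm w\|_2}{\sqrt b},\qquad\gamma=\|\E\|_F\Big(\frac{\|\bm g\|_2^2}{b}-1\Big)+\frac{\langle\bm g,\bm w_0\rangle}{b}-\frac{\beta\zeta}{\sqrt b}.
\]
The bounds follow from Gaussian and chi-square tails.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The case $\nu=0$ is trivial. Since $\Phi$ is homogeneous of degree two in $(\G,\G')$, we may divide the residual and the noise by $\nu$. They then take the form $\E=\W(\U)\bm\theta$ and $s\,\bm\xi/\sigma$, where the $\U_v$ are isometries, $\|\bm\theta\|_2\le1$ and $0\le s\le1$. Here $\bm\xi/\sigma$ is read as zero if $\sigma=0$. The parameter $\vartheta=(\U,\bm\theta,s)$ lies in a ball of radius $C\sqrt r$ in a space of dimension at most $Cp$.

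Fix an ordered pair of distinct batches. Take $\bP$ and $\rho_*$ from Lemma~\ref{lem:state}, and write $\bm\Delta_\rho=Q_\rho(\G)-\bP\G$. We will show that, with probability at least $1-e^{-cb}$, every $\vartheta$ satisfies
\begin{align}
\|\bP\G-\E\|_F&\le\delta,\label{eqn:c1}\\
\lambda V_{\rho_*}(\G)&\le\delta,\label{eqn:c2}\\
2\langle\G'-\E,\bm\Delta_\rho\rangle-\lambda V_\rho(\G)&\le\delta\quad\text{for all $\rho$ with }\|\bm\Delta_\rho\|_F\le1.\label{eqn:c3}
\end{align}

\smallskip\noindent{\em Step 1: a fixed parameter.}
We claim that, for fixed $\vartheta$, these inequalities hold with probability at least $1-Ce^{-cb}$ even with $\delta/2$ on the right and with radius $2$ in~\eqref{eqn:c3}. Apply Lemma~\ref{lem:grad} to both batches, using primes for the second one.

Since $\bP\E=\E$, we have $\|\bP\G-\E\|_F\le\delta/20+3\|\bP\Z\|_F/\sqrt b$. The rank of $\bP$ is at most $2^dp$, so Gaussian concentration and~\eqref{eqn:batch} prove the claim for~\eqref{eqn:c1}.

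With probability at least $1-e^{-b}$, we have $\|\bm\Sigma^{1/2}\Z\|_F\le\sqrt{\tr\bm\Sigma}+\sqrt{2b\|\bm\Sigma\|}$. Because $b\ge D\Gamma$, Lemma~\ref{lem:state} then gives
\[
V_{\rho_*}(\G)\le C\Big(\|\bm\Sigma\|+\frac{\tr\bm\Sigma}{b}\Big)\le C_1\Gamma,
\]
where $C_1\ge1$ depends only on $d$. We choose $c_0=\delta/(2C_1)$, which proves the claim for~\eqref{eqn:c2}.

For~\eqref{eqn:c3}, condition on the first batch. The matrices $K_k(\G)$ are now fixed, and $\Z'$ is still standard Gaussian. For all $\rho$ with $\|\bm\Delta_\rho\|_F\le2$, the left side of~\eqref{eqn:c3} is at most $\delta/5+\max\{0,\Psi(\Z')\}$, where
\[
\Psi(\Z')\triangleq\sup_{\rho:\ \|\bm\Delta_\rho\|_F\le2}\Big(\frac6{\sqrt b}\langle\Z',\bm\Delta_\rho\rangle-\lambda V_\rho(\G)\Big).
\]
The term $\langle\Z',\bP\G\rangle$ does not depend on $\rho$ and has mean zero. Dropping the constraint on $\rho$ and applying~\eqref{eqn:mgf}, we obtain
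\begin{align*}
\EE\,\Psi(\Z')&\le\EE\,\lambda_{\max}\Big(\frac6{\sqrt b}\sum_k\Z'(k)K_k(\G)-\lambda\sum_kK_k(\G)^2\Big)\\
&\le\frac{18\log\dim\cF}{\lambda b}\le\frac{Cm_D\log N}{b}\le\frac\delta{10},
\end{align*}
provided the constant in~\eqref{eqn:batch} is large enough. The function $\Psi$ is $(12/\sqrt b)$-Lipschitz. Hence $\Psi(\Z')\le\delta/5$ with probability at least $1-e^{-cb}$, which completes the claim.

\smallskip\noindent{\em Step 2: all parameters.}
With probability at least $1-2e^{-b/2}$, both batch operators have norm at most $\sqrt N+2\sqrt b$. On this event $\|\G\|_F,\|\G'\|_F\le CN$. Moreover, $\bm\Delta_\rho$ and the left sides of~\eqref{eqn:c1}--\eqref{eqn:c3} are $N^C$-Lipschitz functions of $\vartheta$, uniformly in $\rho$. This follows from $\|L_{kl}\|\le N^C$ and from the fact that $\psi$ is $CD$-Lipschitz in $\U$, with $D\le N$.

Take a net of the parameter set with spacing $\delta N^{-C}/2$. It can be chosen with at most $\exp(Cp\log N)$ points. By~\eqref{eqn:batch} and a union bound, Step~1 holds at all of these points together, outside an event of probability $e^{-cb}$. The slack in Step~1 then gives~\eqref{eqn:c1}--\eqref{eqn:c3} for every $\vartheta$. A further union bound covers all pairs of batches.

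\smallskip\noindent{\em Step 3: the error of a near-minimizer.}
Let $\mathcal S$ be the set of density matrices with $\Phi(\rho)\le\Phi(\rho_*)+\delta$. It is convex, and it contains $\rho_*$ and all the near-minimizers in the statement. Expanding the two squares in this inequality around $\E$ shows that, for $\rho\in\mathcal S$,
\[
\|Q_\rho(\G)-\E\|_F^2\le\delta+\|\bP\G-\E\|_F^2+\lambda V_{\rho_*}(\G)+2\langle\G'-\E,\bm\Delta_\rho\rangle-\lambda V_\rho(\G).
\]
If $\|\bm\Delta_\rho\|_F\le1$, the right side is at most $4\delta$, and consequently $\|\bm\Delta_\rho\|_F\le2\sqrt\delta+\delta<1$. Thus the continuous function $\|\bm\Delta_\rho\|_F$ vanishes at $\rho_*$ and never equals one on the connected set $\mathcal S$. It is therefore less than one on all of $\mathcal S$, and the bound $4\delta$ holds throughout $\mathcal S$.
\end{proof}

The theorem now follows by applying Lemma~\ref{lem:key} at each iteration.

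\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We work on the event of Lemma~\ref{lem:key}. The residual $\E=\Xs-\X^t$ has Tucker rank at most $2\br$. Since $\|\G\|_F,\|\G'\|_F\le CN\nu$, the optimization error allowed in Section~\ref{sec:alg} is at most $\delta\nu^2$. With $\Y=\X^t+Q_\rho(\G)$, inequality~\eqref{eqn:hosvd} gives
\[
\|\X^{t+1}-\Xs\|_F\le(1+\sqrt d)\|\Y-\Xs\|_F=(1+\sqrt d)\|Q_\rho(\G)-\E\|_F\le\tfrac12\max\{\|\E\|_F,\sigma\}.
\]
Induction on $t$ completes the proof.
\end{proof}

\section{A Nearly Matching Low-Degree Bound}
\label{sec:lower}

We now turn to the question of whether $m_D$ can be lowered. In this section the measurements are noiseless. Let $\pi$ be a prior on unit tensors of Tucker rank at most $\br$, and let $\PP_\pi$ be the law of $(\A_j,\y(j))_{j\le m}$ when $\Xs\sim\pi$. Let $\QQ$ be the law under which $\y$ is standard Gaussian and independent of the sensing tensors.

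\begin{Definition}
(Low-degree advantage~\cite{hopkins,kwb}) For a law $\PP$ on the data, define
\[
\mathrm{Adv}_D(\PP,\QQ)\triangleq\sup_f\frac{\EE_\PP f}{\sqrt{\EE_\QQ f^2}}.
\]
The supremum is over nonzero polynomials of degree at most $D$ in the sensing tensors and of arbitrary degree in the measurements.
\end{Definition}

This quantity is the norm of the low-degree likelihood ratio. Our second main result locates its transition at $m_D$. Write $\ell_r\triangleq(\log(er))^{d/2}$.

\begin{Theorem}\label{thm:lower}
Let $r^2\le D\le p$.
\begin{enumerate}
\item[(a)] There is a prior $\pi$, depending only on the side lengths and ranks, with the following property. If $0<\varepsilon\le c$ and $p\le m\le\varepsilon\,m_D/\ell_r$, then
\begin{equation}
\mathrm{Adv}_D(\PP_\pi,\QQ)^2\le\exp(C\varepsilon r^2).
\label{eqn:advbound}
\end{equation}
\item[(b)] For every prior $\pi$ and every $m$, we have $\mathrm{Adv}_{2D}(\PP_\pi,\QQ)^2\ge(cm/m_D)^{2D}$.
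\end{enumerate}
\end{Theorem}

The right side of~\eqref{eqn:advbound} does not depend on $D$, but it does grow with the rank. Some growth is unavoidable, because by~\eqref{eqn:adv} below the terms of degree two alone contribute at least $m^2/(2N)$. The bound still speaks to recovery, since a recovered tensor can be checked on held-out measurements with an exponentially small chance of a false alarm. The next corollary makes this precise. It uses the hidden-sample argument of Li~\cite{li}; see also~\cite{ding}.

\begin{Corollary}\label{cor:test}
Under the assumptions of Theorem~\ref{thm:lower}(a), let $q=\lceil m\exp(C\varepsilon r^2)\rceil$, with $C$ as in~\eqref{eqn:advbound}. Let $\overline\PP$ be the law of $q$ independent data sets, of which one, in a uniformly random position, has law $\PP_\pi$ and the others have law $\QQ$. Then
\[
\mathrm{Adv}_D(\overline\PP,\QQ^{\otimes q})^2\le1+1/m.
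\]
Suppose, on the other hand, that an algorithm estimates each unit tensor of Tucker rank at most $\br$ to Frobenius error $1/4$, with probability at least $1-\eta$, from $\lfloor m/2\rfloor$ Gaussian measurements. Then $q$ calls to it and $O(qmN)$ further operations distinguish $\overline\PP$ from $\QQ^{\otimes q}$ with total error probability at most $\eta+Ce^{-cm}$.
\end{Corollary}

The low-degree heuristic~\cite{hopkins,kwb} predicts that an advantage of $1+o(1)$ at degree $D$ rules out tests running in time $\exp(D/\mathrm{polylog}\,N)$. Take $\varepsilon$ to be a sufficiently small inverse power of $\log N$, and suppose that $D$ exceeds a sufficiently large power of $\log N$. Since $\varepsilon r^2\le\varepsilon D$, the overhead in Corollary~\ref{cor:test} is then negligible on this scale. The heuristic thus predicts that recovery from $m_D/\mathrm{polylog}\,N$ measurements takes time $\exp(D/\mathrm{polylog}\,N)$, in agreement with Theorem~\ref{thm:upper}.

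This last conclusion is conditional. The heuristic is known to fail for some problems~\cite{buhai}, and here it is applied to a testing problem whose size can be superpolynomial in $N$. Theorem~\ref{thm:lower} and Corollary~\ref{cor:test} do not rely on it.

The main step in the proof of Theorem~\ref{thm:lower} is the following moment bound.

\begin{Lemma}\label{lem:overlap}
There is a prior $\pi$ such that independent samples $\X,\X'\sim\pi$ satisfy
\[
\|\langle\X,\X'\rangle\|_{L^D}\le C\ell_r\,\frac{D}{m_D}\qquad\text{for all }r^2\le D\le p.
\]
\end{Lemma}

Rare cores with a large low-rank component would inflate this moment, so we condition them away. Let $\cG$ be the set of cores $\bS\in\RR^{r_1\times\cdots\times r_d}$ for which $\|\bS\|_F^2\ge R/4$ and
\begin{equation}
\|(\bP_1\otimes\cdots\otimes\bP_d)\bS\|_F^2\le C_2\big(J+r\sqrt J\big),\qquad J=\prod_{i=1}^d\operatorname{rank}\bP_i,
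\label{eqn:good}
\end{equation}
for all orthogonal projections $\bP_i$ on $\RR^{r_i}$.

\begin{Lemma}\label{lem:core}
If $C_2=C_2(d)$ is large enough, a standard Gaussian core belongs to $\cG$ with probability at least $1/8$.
\end{Lemma}

\begin{proof}
The Paley--Zygmund inequality gives $\|\bS\|_F^2\ge R/4$ with probability at least $3/16$.

Fix ranks $j_1,\ldots,j_d\ge1$, and let $j=\max_ij_i$ and $J=\prod_ij_i$. The supremum of $\|(\bigotimes_i\bP_i)\bS\|_F$ over projections of these ranks equals the supremum of $\langle\bS,\Y\rangle$ over unit tensors $\Y$ of Tucker rank at most $(j_1,\ldots,j_d)$. For $0<\tau\le1$, this set of tensors has a $\tau$-net of size at most $(3(d+1)/\tau)^{J+\sum_ir_ij_i}$~\cite{rauhut}. By Dudley's inequality, the expected supremum is at most $C\sqrt{J+rj}$. Apply Gaussian concentration with deviation $C\sqrt r$, and take a union bound over the at most $r^d$ rank tuples. With probability at least $15/16$, all projections then satisfy
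\begin{equation}
\|(\bP_1\otimes\cdots\otimes\bP_d)\bS\|_F^2\le C(J+rj).
\label{eqn:width}
\end{equation}

In particular, contracting $\bS$ with unit vectors in any $d-1$ modes leaves a vector of squared norm at most $Cr$. Leave a mode of rank $j$ uncontracted, and sum over orthonormal bases of the ranges of the other projections. This bounds the left side of~\eqref{eqn:width} by $CrJ/j$ as well. Since $\min\{j,J/j\}\le\sqrt J$, inequality~\eqref{eqn:good} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Let $\pi$ be the law of $(\U_1\otimes\cdots\otimes\U_d)\bS/\|\bS\|_F$, where $\bS$ is standard Gaussian conditioned on $\cG$, and the $\U_i\in\RR^{n_i\times r_i}$ are independent uniformly distributed isometries.

First let $\bS$ and $\bS'$ be independent unconditioned Gaussian cores, and let $\chi$ be the indicator that both lie in $\cG$. Fix matrices $\bH_i\in\RR^{r_i\times r_i}$ of operator norm at most one. Put $\bH=\bigotimes_i\bH_i$ and $J=\operatorname{rank}\bH$. We claim that
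\begin{equation}
\|\chi\,\langle\bS,\bH\bS'\rangle\|_{L^D}\le C\sqrt{J\min\{D,R\}}.
\label{eqn:block}
\end{equation}
Suppose that $J\le D$. Applying~\eqref{eqn:good} to the column and row spaces of the $\bH_i$ gives
\[
\chi\,|\langle\bS,\bH\bS'\rangle|\le C\sqrt J\,(\sqrt J+r).
\]
This proves~\eqref{eqn:block}, because both $J$ and $r^2$ are at most $\min\{D,R\}$. Suppose instead that $J>D$, so that $r^2\le D<J\le R$. Given $\bS\in\cG$, the variable $\langle\bH^\top\bS,\bS'\rangle$ is centered Gaussian with variance at most $C_2(J+r\sqrt J)\le2C_2J$. Its $L^D$ norm is at most $C\sqrt{JD}$, which again proves~\eqref{eqn:block}.

Now let the $\bH_i$ be arbitrary. Split each of them along its singular value decomposition, grouping the singular values $\tau_1\ge\tau_2\ge\cdots$ whose indices lie in $[2^k,2^{k+1})$. The $k$-th piece has rank at most $2^k$ and norm $\tau_{2^k}$. Since $\sum_k2^k\tau_{2^k}^2\le2\|\bH_i\|_F^2$, the Cauchy--Schwarz inequality gives
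\[
\sum_k2^{k/2}\tau_{2^k}\le C\sqrt{\log(er)}\,\|\bH_i\|_F.
\]
Applying~\eqref{eqn:block} to each product of pieces and summing, we obtain
\begin{equation}
\|\chi\,\langle\bS,\bH\bS'\rangle\|_{L^D}\le C\ell_r\sqrt{\min\{D,R\}}\prod_{i=1}^d\|\bH_i\|_F.
\label{eqn:allH}
\end{equation}

For two samples from $\pi$, we have $\langle\X,\X'\rangle=\langle\bS,\bH\bS'\rangle/(\|\bS\|_F\|\bS'\|_F)$ with $\bH_i=\U_i^\top\U_i'$. These matrices are independent of each other and of the cores. They satisfy $\|\bH_i\|_F^2\le r_i$ and $\EE\|\bH_i\|_F^2=r_i^2/n_i$. Concentration on the special orthogonal group, together with $D\ge r_i^2$, gives
\[
\big\|\,\|\bH_i\|_F\big\|_{L^D}\le C\sqrt{\min\{r_i,\ D/n_i\}}\le C\sqrt{r_i/\Lambda_i}.
\]
By Lemma~\ref{lem:core}, conditioning on $\cG$ costs only a constant factor in~\eqref{eqn:allH}. Since $\|\bS\|_F\|\bS'\|_F\ge R/4$ and $\min\{D,R\}/R\le2/\Lambda_0$, we conclude that
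\[
\|\langle\X,\X'\rangle\|_{L^D}\le C\ell_r\,\frac{\sqrt{\min\{D,R\}}}{R}\prod_{i=1}^d\sqrt{\frac{r_i}{\Lambda_i}}\le\frac{C\ell_r}{\Gamma}=C\ell_r\,\frac{D}{m_D}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We start with a Hermite expansion, as in~\cite{luo}. Let $h_\alpha$ and $h_k$ denote the orthonormal Hermite polynomials in $N$ variables and in one variable. For a unit tensor $\X$ and a standard Gaussian tensor $\A$,
\[
\EE\,h_\alpha(\A)\,h_k(\langle\A,\X\rangle)=\mathbf 1_{\{|\alpha|=k\}}\sqrt{k!/\alpha!}\ \X^\alpha.
\]
The squared advantage is the sum of the squared expectations, under $\PP_\pi$, of all products of such polynomials of degree at most $D$ in the sensing tensors. Write each square using independent $\X,\X'\sim\pi$, and put $\omega=\langle\X,\X'\rangle$. By the multinomial theorem, a measurement that carries degree $k$ contributes $\omega^k$. Counting the ways to distribute the degree among the $m$ measurements gives
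\begin{equation}
\mathrm{Adv}_D(\PP_\pi,\QQ)^2=\sum_{k=0}^D\binom{m+k-1}{k}\EE\,\omega^k.
\label{eqn:adv}
\end{equation}
Each term is nonnegative, since $\EE\,\omega^k=\|\EE\X^{\otimes k}\|_F^2$.

(a) Take the prior of Lemma~\ref{lem:overlap}. At least two of the $p_v$ exceed $D$. Otherwise we would have $m_D\le Cp$, which contradicts $p\le\varepsilon m_D$ for small $\varepsilon$. Call these two sizes $p_u$ and $p_w$. For $r^2\le k\le D$,
\[
m_k^2=(k+p_u)(k+p_w)\prod_{v\ne u,w}\Big(1+\frac{p_v}{k}\Big)\ge\frac{m_D^2}{4}.
\]
Lemma~\ref{lem:overlap} at level $k$ therefore gives $2m\|\omega\|_{L^k}\le C\varepsilon k$ in this range. By monotonicity of moments, $2m\|\omega\|_{L^k}\le C\varepsilon r^2$ for $1\le k\le r^2$. Since $k\le D\le m$, the binomial coefficient in~\eqref{eqn:adv} is at most $(2m)^k/k!$. Hence
\[
\mathrm{Adv}_D(\PP_\pi,\QQ)^2\le\sum_{k\le r^2}\frac{(C\varepsilon r^2)^k}{k!}+\sum_{k>r^2}(eC\varepsilon)^k.
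\]
For small $\varepsilon$, this gives~\eqref{eqn:advbound} with a larger constant.

(b) The entries of $\X^{\otimes D}$ are polynomials that are homogeneous of degree $D$ in each of the $d+1$ Tucker factors of $\X$. All tensors $\X^{\otimes D}$ with $\X$ of Tucker rank at most $\br$ therefore lie in one linear space of dimension at most
\[
\prod_{v=0}^d\binom{p_v+D-1}{D}\le\prod_{v=0}^d(e\Lambda_v)^D=(e^{d+1}\Gamma^2)^D.
\]
The matrix $\EE\,\X^{\otimes D}(\X^{\otimes D})^\top$ is a density matrix supported on this space, and its squared Frobenius norm is $\EE\,\omega^{2D}$. As in the classical Welch bound, it follows that $\EE\,\omega^{2D}\ge(e^{d+1}\Gamma^2)^{-D}$. Now use~\eqref{eqn:adv} at degree $2D$ and keep only the last term. Its binomial coefficient is at least $(m/(2D))^{2D}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
A nonconstant Hermite product has expectation zero under $\overline\PP$ unless it involves only one data set. In that case its expectation is $1/q$ times its expectation under $\PP_\pi$. Thus
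\[
\mathrm{Adv}_D(\overline\PP,\QQ^{\otimes q})^2=1+\frac{\mathrm{Adv}_D(\PP_\pi,\QQ)^2-1}{q}\le1+\frac1m.
\]

For the test, run the recovery algorithm on the first $\lfloor m/2\rfloor$ measurements of each data set. Compute the sum of the squared prediction errors on the remaining $h=\lceil m/2\rceil$ measurements, and declare $\overline\PP$ if this sum is at most $h/4$ for some data set.

If recovery succeeds on the planted data set, its sum is at most $1/16$ times a chi-square variable with $h$ degrees of freedom. It exceeds $h/4$ with probability at most $e^{-ch}$. Under $\QQ$, the held-out measurements are standard Gaussian and independent of the predictions. A ball of radius $\sqrt h/2$ has its largest Gaussian measure when it is centered at the origin, and that measure is at most $e^{-0.3h}$. The probability of a false alarm is therefore at most $qe^{-0.3h}$. This is at most $Ce^{-cm}$, because $r^2\le p\le m$ and $\varepsilon$ is small.
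\end{proof}

\section{Conclusion}
\label{sec:conc}

We have shown that StoTIHT, with a convex denoising step of size $N^{O(D)}$ before the usual HOSVD, recovers all tensors of a given Tucker rank from two Gaussian batches of size $O((m_D+p)\log N)$, for every level $r^2\le D\le p$. The same quantity $m_D$ governs the low-degree likelihood ratio. This is evidence, conditional on the low-degree heuristic, that the resulting exchange of time for measurements is optimal up to logarithmic factors. The method is intended to locate this boundary and is not practical at large levels.

Several questions remain open. We have not treated levels below $r^2$, where unequal ranks may produce further regimes, or structured measurement operators. It would also be desirable to replace the reduction in Corollary~\ref{cor:test} by a direct lower bound on the error of polynomial estimators over the full range of $D$.

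\end{document}
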